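\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{assumption}[thm]{Assumption}

\begin{document}

\begin{frontmatter}

\title{A short convergence proof for formation maneuvering with the modified complex Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of Garcia de Marina's theorem on maneuvering \emph{complex-Laplacian-based} formations. The theorem starts from a controller that stabilizes a static planar shape and adds motion parameters to its weights. It asserts that, for a large enough gain, every trajectory converges to a designed translation, rotation and scaling of the shape. The original proof finds the eigenvectors and multiplicities of the modified Laplacian in two separate cases, and then expands the solution in Jordan form for each of them. We replace these steps by one observation: a quadratic polynomial in the closed-loop matrix vanishes on the desired shape and, for a large gain, is invertible modulo that shape. One linear equation then gives the limiting trajectory, and one identity gives the convergence. The proof covers every gain for which the shape is globally attractive. Finally, we provide an explicit sufficient gain and a comparison with the earlier analyses.
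\end{abstract}

\end{frontmatter}

\section{Introduction}
A team of mobile agents can form a planar pattern if each agent steers along a complex-weighted sum of the relative positions of its neighbors. This controller, due to Lin, Wang, Han and Fu \cite{lin2014}, brings the team to rest at a translated, rotated and scaled copy of a reference shape. One way to move the pattern is to appoint leaders \cite{fang2024}. Garcia de Marina \cite{marina2021} showed that leaders are not needed: after a suitable change of the weights, and for a large enough gain, the team converges to a designed collective motion within the desired shape. The technique has since been extended to affine formations \cite{affine2021} and to directed graphs \cite{garanayak}.

In this paper, we give a simpler proof of the main result of that work, \cite[Theorem 3]{marina2021}. The original proof treats pure translations apart from the other motions. For the former it finds a chain of generalized eigenvectors, and for the latter it follows a relocated eigenvalue and its eigenvector. In each case, it then counts multiplicities and writes the solution from the Jordan form. The Lyapunov analyses in \cite[Section 5.3]{marina2021} and \cite{affine2021} address the decay of the distance to the desired shape. The theorem says more, since it singles out one trajectory within the shape to which the team converges.

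Our starting point is that all the designed motions, translations included, solve the same equation $\ddot p-\lambda\dot p=0$, where $\lambda$ collects the scaling and angular speeds. For an arbitrary trajectory, the residual $\ddot p-\lambda\dot p$ is again a trajectory, and it decays as fast as the distance to the shape. For a large gain, we show that every trajectory is a designed motion plus such a residual. We need neither eigenvectors nor geometric multiplicities, and the two cases of the theorem appear only when we integrate a scalar exponential.

The tools are classical. Reduction modulo an invariant subspace is standard in geometric control \cite{wonham}, and we use it in the form of the reduced Laplacian of consensus theory \cite{young2010}. Splitting a space with an annihilating polynomial is the idea behind the primary decomposition theorem \cite{hoffman} and the polynomial solution of Sylvester's equation \cite{jameson}. The invariance of the desired shape, and the view of the motion parameters as a small perturbation, come from \cite{marina2021}. Our contribution is the short proof obtained by combining them.

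The rest of the paper is arranged as follows. Sections \ref{sec: pre}, \ref{sec: dyn} and \ref{sec: modL} fix the notation and recall the static and the modified controllers. Section \ref{sec: man} contains the proof, followed by a bound for the gain. Section \ref{sec: app} discusses two applications and the earlier analyses, and Section \ref{sec: conc} concludes.

\section{Preliminaries}
\label{sec: pre}
\subsection{Notation and graph theory}
We write $\iota$ for the imaginary unit, $\mathbf{1}_n$ for the vector of $n$ ones, $Y^H$ for the conjugate transpose of $Y$, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Eigenvalues are counted with algebraic multiplicity. A matrix $Y$ is \emph{Hurwitz} if all its eigenvalues have negative real part. This is equivalent to $e^{Yt}\to0$ as $t\to\infty$, and the decay is then exponential.

The $n\geq2$ agents are the nodes of a graph $\mathcal{G}=(\mathcal{V},\mathcal{E})$, and $\mathcal{N}_i$ is the set of neighbors of agent $i$. Weights $\omega_{ij}\in\mathbb{C}$, which need not be symmetric, define the complex \emph{Laplacian} $L$ through
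\begin{equation}
(Lp)_i=\sum_{j\in\mathcal{N}_i}\omega_{ij}(p_i-p_j),\quad p\in\mathbb{C}^n.
\label{eq: L}
\end{equation}
In particular, $L\mathbf{1}_n=0$.

\subsection{Frameworks and desired shape}
Agent $i$ is located at $p_i\in\mathbb{C}$. The vector $p\in\mathbb{C}^n$ is the \emph{configuration}, and $(\mathcal{G},p)$ is the \emph{framework}. We fix a \emph{reference shape} $p^*\in\mathbb{C}^n$ that is not a multiple of $\mathbf{1}_n$.
\begin{defn}
The \emph{desired shape} is the two-dimensional subspace
$\mathcal{S}:=\{c_1\mathbf{1}_n+c_2p^*\,|\,c_1,c_2\in\mathbb{C}\}$.
\end{defn}
The configuration $c_1\mathbf{1}_n+c_2p^*$ is the reference shape scaled by $|c_2|$, rotated by $\arg c_2$ and translated by $c_1$.

\subsection{Reduced matrices}
\label{sec: red}
Given a subspace $\mathcal{U}\subseteq\mathbb{C}^n$, let $R$ be a matrix with orthonormal rows and kernel $\mathcal{U}$. Then $RR^H=I$, the matrix $I-R^HR$ projects orthogonally onto $\mathcal{U}$, and $\|Rp\|$ is the distance from $p$ to $\mathcal{U}$. Hence
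\begin{equation}
X=XR^HR\quad\text{whenever } X \text{ vanishes on }\mathcal{U}.
\label{eq: fac}
\end{equation}
If $Y\mathcal{U}\subseteq\mathcal{U}$, we call $\overline{Y}:=RYR^H$ the \emph{reduction} of $Y$ modulo $\mathcal{U}$. Taking $X=RY$ in (\ref{eq: fac}) gives
\begin{equation}
RY=\overline{Y}R,\quad\text{and so}\quad Re^{Yt}=e^{\overline{Y}t}R.
\label{eq: int}
\end{equation}
In a basis of $\mathcal{U}$ completed by the columns of $R^H$, the matrix $Y$ is block triangular. Its eigenvalues are therefore those of its restriction to $\mathcal{U}$ together with those of $\overline{Y}$.

Unless stated otherwise, we take $\mathcal{U}=\mathcal{S}$. For $n=2$ the reduced matrices are empty, and all the conditions on them hold trivially.

\section{Agents' dynamics and shape stabilization}
\label{sec: dyn}
The agents are single integrators, $\dot p_i=u_i$. The static controller of \cite{lin2014} is $u_i=-hk_i(Lp)_i$, with $h>0$ and $k_i\in\mathbb{C}\setminus\{0\}$. Its closed loop is $\dot p=-hKLp$, where $K=\operatorname{diag}\{k_1,\dots,k_n\}$. As in \cite{marina2021}, we take a stabilizing static design as given.
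\begin{assumption}
\label{as: static}
The weights satisfy $Lp^*=0$. Apart from the two zeros due to $\mathbf{1}_n$ and $p^*$, the eigenvalues of $KL$ have positive real part. Equivalently, $KL$ vanishes on $\mathcal{S}$ and $-\overline{KL}$ is Hurwitz.
\end{assumption}
This is the setting of \cite[Section 3]{marina2021}, which the statement of \cite[Theorem 3]{marina2021} abbreviates by excluding eigenvalues from the left half-plane. Section \ref{sec: app} shows that the strict inequality cannot be dropped. The graph is required to be \emph{2-rooted} in \cite{marina2021} so that the design of $L$ and $K$ in \cite{lin2014} is available. The graph plays no further role in the proof.

\section{Modified Laplacian matrix}
\label{sec: modL}
The maneuvering controller of \cite{marina2021} is
\begin{equation}
u_i=-hk_i\sum_{j\in\mathcal{N}_i}\Big(\omega_{ij}-\frac{\tilde\kappa}{hk_i}\mu_{ij}\Big)(p_i-p_j),
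\label{eq: u}
\end{equation}
with \emph{motion parameters} $\mu_{ij}\in\mathbb{C}$ and a speed gain $\tilde\kappa\in\mathbb{R}$. Let $\tilde L$ be the Laplacian of the modified weights in (\ref{eq: u}). Let $N$ be the Laplacian of the weights $\mu_{ij}$, which is written $MB^T$ in \cite{marina2021}. The closed loop is
\begin{equation}
\dot p=Fp,\quad F:=-hK\tilde L=-hKL+\tilde\kappa N.
\label{eq: loop}
\end{equation}

\section{Shape maneuvering}
\label{sec: man}
\subsection{Motion parameters design}
We prescribe a translational velocity $v^*\in\mathbb{C}$ in the frame of the reference shape, a scaling speed $a\in\mathbb{R}$, and an angular speed $\omega\in\mathbb{R}$. The motion parameters are any numbers, independent of $h$, such that
\begin{equation}
Np^*=v^*\mathbf{1}_n+(a+\iota\omega)p^*.
\label{eq: design}
\end{equation}
This is one linear equation per agent $i$, and it is solvable if $p_j^*\neq p_i^*$ for some $j\in\mathcal{N}_i$. With $\lambda:=\tilde\kappa(a+\iota\omega)$, we obtain
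\begin{equation}
F\mathbf{1}_n=0,\quad Fp^*=\tilde\kappa v^*\mathbf{1}_n+\lambda p^*.
\label{eq: FS}
\end{equation}
Thus $F\mathcal{S}\subseteq\mathcal{S}$, and the eigenvalues of $F$ are $0$, $\lambda$ and those of $\overline{F}$. The requirement on $h$ in \cite{marina2021} is that the eigenvalues of $hK\tilde L=-F$ left after removing $0$ and $-\lambda$ lie in the open right half-plane. It therefore says exactly that $\overline{F}$ is Hurwitz.

\subsection{Convergence to the translational, rotational and scaling motions}
The following lemma finds the limiting trajectory. Its reductions are taken modulo $\mathcal{U}$.

\begin{lemma}
\label{lem: main}
Let $\mathcal{U}$ be a subspace invariant under a square matrix $F$, and let $X$ be a matrix that commutes with $F$ and vanishes on $\mathcal{U}$. Suppose that $\overline{F}$ is Hurwitz and $\overline{X}$ is invertible. Then, for every solution $p(t)$ of $\dot p=Fp$, the solution $q(t)$ that starts at
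\begin{equation}
q(0)=p(0)-Xr,\quad r:=R^H\,\overline{X}^{-1}Rp(0),
\label{eq: q0}
\end{equation}
stays in $\mathcal{U}$, and $p(t)-q(t)\to0$ exponentially.
\end{lemma}
\begin{pf}
Since $RXr=Rp(0)$, we have $q(0)\in\mathcal{U}$, and $q(t)\in\mathcal{U}$ by invariance. By (\ref{eq: fac}) and (\ref{eq: int}),
\begin{equation}
p(t)-q(t)=Xe^{Ft}r=XR^He^{\overline{F}t}Rr,
\label{eq: err}
\end{equation}
which decays exponentially. \qed
\end{pf}

We can now prove the theorem of \cite{marina2021}.

\begin{theorem}
\label{thm: main}
Consider the closed loop (\ref{eq: loop}) under Assumption \ref{as: static} and the design (\ref{eq: design}). The matrix $\overline{F}$ is Hurwitz for all sufficiently large $h$. Whenever it is Hurwitz, every solution satisfies $p(t)\to\mathcal{S}$, and there are $c_1,c_2\in\mathbb{C}$, depending linearly on $p(0)$, such that the following limits hold exponentially fast as $t\to\infty$.
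\begin{enumerate}
\item If $a=\omega=0$, then
\[
p(t)-c_1\mathbf{1}_n-c_2(p^*+\tilde\kappa v^*t\,\mathbf{1}_n)\to0,
\]
and $\dot p_i(t)\to c_2\tilde\kappa v^*$ for all $i\in\mathcal{V}$. Thus $c_2$ sets the eventual scale and orientation of the formation.
\item If $a+\iota\omega\neq0$, then
\[
p(t)-c_1\mathbf{1}_n-c_2\Big(\frac{v^*}{a+\iota\omega}\mathbf{1}_n+p^*\Big)e^{\tilde\kappa(a+\iota\omega)t}\to0.
\]
\end{enumerate}
\end{theorem}
\begin{pf}
As $h\to\infty$, the matrix $\overline{F}/h$ tends to the Hurwitz matrix $-\overline{KL}$. By the continuity of eigenvalues, $\overline{F}$ is Hurwitz for all large $h$.

Now fix any $h$ for which $\overline{F}$ is Hurwitz, and set
\[
X:=F(F-\lambda I).
\]
This matrix commutes with $F$, vanishes on $\mathcal{S}$ by (\ref{eq: FS}), and has the reduction $\overline{F}(\overline{F}-\lambda I)$ by (\ref{eq: int}). So Lemma \ref{lem: main} applies with $\mathcal{U}=\mathcal{S}$, unless $\lambda$ is an eigenvalue of $\overline{F}$. In that exceptional event, all the eigenvalues of $F$ but one zero have negative real part, and the lemma applies with $\mathcal{U}=\operatorname{span}\{\mathbf{1}_n\}\subset\mathcal{S}$ and $X=F$ instead.

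We obtain a solution $q(t)=\alpha(t)\mathbf{1}_n+\beta(t)p^*$, linear in $p(0)$, such that $p-q$ and $\dot p-\dot q=F(p-q)$ decay exponentially. By (\ref{eq: FS}),
\[
\dot\beta=\lambda\beta,\quad\dot\alpha=\tilde\kappa v^*\beta.
\]
Hence $\beta=c_2e^{\lambda t}$. Integrating, $\alpha=c_1+c_2\tilde\kappa v^*t$ in the first case, and $\alpha=c_1+c_2\frac{v^*}{a+\iota\omega}e^{\lambda t}$ in the second. \qed
\end{pf}

The condition on $h$ cannot be weakened. The distance from $p(t)$ to $\mathcal{S}$ is $\|e^{\overline{F}t}Rp(0)\|$, which tends to zero for every $p(0)$ only if $\overline{F}$ is Hurwitz. The exceptional event in the proof does not occur for large $h$, because the real parts of the eigenvalues of $\overline{F}$ tend to $-\infty$.

The limit velocity in the first case is printed as $-c_2\tilde\kappa v^*$ in \cite{marina2021}, a form that follows from ours by renaming $c_2$ as $-c_2$. When $c_2$ is the coefficient of $p^*$, the sign must be positive, as the exact solution $p(t)=p^*+\tilde\kappa v^*t\,\mathbf{1}_n$ shows.

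\subsection{A lower bound for the gain $h$}
The proof of Theorem \ref{thm: main} is complete, but a designer also needs a value of $h$. The next bound is the Lyapunov estimate of \cite[Proposition 4]{marina2021}, carried out with the reduced matrices. Let $A:=\overline{KL}$. Since $-A$ is Hurwitz, Lyapunov's theorem provides a Hermitian positive definite $Q$ with $QA+A^HQ\geq2I$.

\begin{proposition}
\label{pro: h}
Under Assumption \ref{as: static} and (\ref{eq: design}), let $h>h_0:=|\tilde\kappa|\,\|Q\overline{N}\|$. Then every eigenvalue $\nu$ of $\overline{F}$ satisfies $\operatorname{Re}\nu\leq-(h-h_0)/\|Q\|$. In particular, $\overline{F}$ is Hurwitz.
\end{proposition}
\begin{pf}
Let $\overline{F}y=\nu y$ with $\|y\|=1$. Since $\overline{F}=-hA+\tilde\kappa\overline{N}$,
\[
(\operatorname{Re}\nu)\,y^HQy=\operatorname{Re}(y^HQ\overline{F}y)\leq-h+h_0<0.
\]
The claim follows from $0<y^HQy\leq\|Q\|$. \qed
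\end{pf}

\section{Applications and comparisons}
\label{sec: app}
\emph{Shaped consensus}: If $\tilde\kappa a<0$, the agents meet at the point $c_1$. The limit $p(t)\to\mathcal{S}$ alone says nothing about the pattern that they display on the way, because $c_1\mathbf{1}_n\in\mathcal{S}$. The identity (\ref{eq: err}) supplies this information. If $h>h_0+|\tilde\kappa a|\,\|Q\|$, then Proposition \ref{pro: h} gives $\operatorname{Re}\nu<\operatorname{Re}\lambda$ for every eigenvalue $\nu$ of $\overline{F}$. Therefore
\[
e^{-\lambda t}\big(p(t)-c_1\mathbf{1}_n\big)\to c_2\Big(\frac{v^*}{a+\iota\omega}\mathbf{1}_n+p^*\Big).
\]
By (\ref{eq: q0}), the linear function $c_2$ equals $1$ at $p(0)=p^*$. So, for all initial conditions outside a complex hyperplane, the rescaled formation converges to a nondegenerate copy of $p^*$.

\emph{A growing triangle}: Take the complete graph on three nodes and, with $\zeta=e^{2\pi\iota/3}$, let
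\[
p^*=\begin{bmatrix}1&\zeta&\zeta^2\end{bmatrix}^T,\quad
R=\tfrac{1}{\sqrt3}\begin{bmatrix}1&\zeta&\zeta^2\end{bmatrix}.
\]
The Laplacian $L=R^HR$ and $K=I$ satisfy Assumption \ref{as: static} with $A=1$. Set $\tilde\kappa=\mu_{13}=\mu_{23}=1$ and the other motion parameters to zero. Then $Np=p-p_3\mathbf{1}_3$, which expands the triangle about agent $3$. Here $\overline{N}=1$ and $\overline{F}=1-h$, so the desired shape is globally attractive if and only if $h>1$. Proposition \ref{pro: h} with $Q=1$ gives exactly this threshold.

The example also explains two choices made above. First, the bound printed in \cite[Proposition 4]{marina2021} uses $N$ without its first two rows and columns in place of $\overline{N}$. That block is zero here, so a literal reading would accept every $h>0$. The change of coordinates has to be kept inside the norm. Second, for $K=\iota I$ the eigenvalues of $KL$ are $0$, $0$ and $\iota$, and $\overline{F}=1-\iota h$ is never Hurwitz. Hence nonnegative real parts would not suffice in Assumption \ref{as: static}.

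\emph{Comparison with the earlier analyses}: Our proof shares with \cite{marina2021} the identities (\ref{eq: FS}) and one use of the continuity of eigenvalues. The single identity (\ref{eq: err}) replaces the two eigenstructure analyses in \cite[Lemma 2]{marina2021} and the two Jordan expansions in the proof of \cite[Theorem 3]{marina2021}. Moreover, (\ref{eq: q0}) gives the constants $c_1$ and $c_2$, which were left implicit there, from one linear system. The Lyapunov argument for affine formations in \cite[Theorem 1]{affine2021} concludes, in our notation, that $p\to\mathcal{S}$ and $\dot p-\tilde\kappa Np\to0$. These two limits do not by themselves yield such constants, since the curve $\log(1+t)\mathbf{1}_n$ satisfies both. Lemma \ref{lem: main} is the step that passes from the subspace to one trajectory in it.

\section{Conclusions}
\label{sec: conc}
Given a stabilizing static design and a large enough gain, the convergence of the maneuvering controller of \cite{marina2021} follows from the fact that $F(F-\lambda I)$ vanishes on the desired shape and is invertible modulo it. The argument treats translations, rotations and scalings together, and it expresses the limiting trajectory and the error explicitly in terms of the initial configuration.

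\begin{thebibliography}{9}

\bibitem{fang2024}
X.~Fang and L.~Xie.
Distributed formation maneuver control using complex Laplacian.
\emph{IEEE Transactions on Automatic Control}, 69(3):1850--1857, 2024.

\bibitem{garanayak}
C.~Garanayak and D.~Mukherjee.
Distributed leaderless formation maneuvers over directed graphs.
engrXiv preprint, doi:10.31224/3898.

\bibitem{marina2021}
H.~Garcia de Marina.
Distributed formation maneuver control by manipulating the complex Laplacian.
\emph{Automatica}, 2021. Statement numbers refer to arXiv:2009.07625.

\bibitem{affine2021}
H.~Garcia de Marina, J.~Jimenez Castellanos, and W.~Yao.
Leaderless collective motions in affine formation control.
arXiv:2104.03412, 2021.

\bibitem{hoffman}
K.~Hoffman and R.~Kunze.
\emph{Linear Algebra}.
Prentice-Hall, second edition, 1971.

\bibitem{jameson}
A.~Jameson.
Solution of the equation $AX+XB=C$ by inversion of an $M\times M$ or $N\times N$ matrix.
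\emph{SIAM Journal on Applied Mathematics}, 16(5):1020--1023, 1968.

\bibitem{lin2014}
Z.~Lin, L.~Wang, Z.~Han, and M.~Fu.
Distributed formation control of multi-agent systems using complex Laplacian.
\emph{IEEE Transactions on Automatic Control}, 59(7):1765--1777, 2014.

\bibitem{wonham}
W.~M. Wonham.
\emph{Linear Multivariable Control: A Geometric Approach}.
Springer, third edition, 1985.

\bibitem{young2010}
G.~F. Young, L.~Scardovi, and N.~E. Leonard.
Robustness of noisy consensus dynamics with directed communication.
In \emph{Proceedings of the American Control Conference}, 2010.

\end{thebibliography}

\end{document}
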